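# A Short Proof for the Quantum Algorithm for Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of He, Yang, Zhang and Li on online convex optimization with quantum zeroth-order oracles. It states that $O(1)$ queries per round give regret $O(DG\sqrt T)$, with high probability and independently of the dimension, against a completely adaptive adversary. We give a short, self-contained proof based on two observations. (i) At a random point of a cube, the mean first-order remainder of a convex function is bounded by a small boundary term. (ii) Parseval's identity turns this mean directly into a bound on the mean squared error of Jordan's gradient estimator. One application of Markov's inequality then covers the whole game. The proof needs no mollification, Hessian or discrete Laplacian, phase-estimation tail bound, trace distance, or union bound. It also gives logarithmic regret for strongly convex losses.

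## 1 Introduction

Gradient methods are a basic tool of convex optimization, but often only function values are available. Finite differences then cost a number of evaluations proportional to the dimension. Jordan [2] found that a quantum computer can estimate all partial derivatives at once by evaluating the function in superposition. His method was analyzed rigorously in [3] and applied to offline convex optimization in [4, 5]. He, Yang, Zhang and Li [1] brought it to the online problem, with a constant number of queries per round. This paper gives a simpler proof of their result.

### 1.1 Online convex optimization

Fix a compact convex set $\mathcal K\subset\mathbb R^n$. In round $t$, a player commits to $x_t\in\mathcal K$. An adversary then selects a convex loss $f_t$, and the player pays $f_t(x_t)$ and receives an oracle for $f_t$. The adversary is *completely adaptive*: $f_t$ may depend on $x_t$ and on all earlier rounds. The *regret* after $T$ rounds is

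$$\sum_{t=1}^T f_t(x_t)-\min_{y\in\mathcal K}\sum_{t=1}^T f_t(y).$$

Throughout, $D$ bounds the diameter of $\mathcal K$ and $G$ bounds the Lipschitz constants of the losses.

### 1.2 Related work

**Classical oracles.** With gradients as feedback, online gradient descent has regret $O(DG\sqrt T)$ [6], and $O((G^2/\alpha)\log T)$ for $\alpha$-strongly convex losses [7]. We reproduce the telescoping arguments of those papers. With two function values per round and a weaker adversary, the setting of [8], Shamir [9] obtains expected regret $O(DG\sqrt{nT})$.

**Quantum zeroth-order oracles.** Following Lee, Sidford and Vempala [10], the papers [1, 4, 5] handle nonsmooth functions by estimating the gradient at a random nearby point. The estimators of [4, 5] take medians of repeated runs. The idea that a finer grid can replace repetition is due to [1].

The proof in [1] mollifies the loss and bounds its Hessian. It then compares the prepared state with an ideal one and applies the tail bound of phase estimation to each coordinate. The sequel [11] keeps this analysis. Augustino et al. [12] use the estimator of [4] for nonsmooth functions, and prove a mean-square bound for smooth functions with polylogarithmically many queries.

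The simplest earlier treatment of nonsmoothness that we know is that of van Apeldoorn, Gilyén, Gribling and de Wolf [4]. Substituting it into [1] would remove the mollifier, but would leave the whole quantum error analysis in place. Table 1 shows how the present proof shortens both parts.

| | [4] (one subgradient) | [1] | This paper |
|---|---|---|---|
| Near-linearity | Uniform on a cube, by a discrete Laplacian and a convex hull (Lemmas 10, 11, 16, 17) | Uniform on a cube, by mollification and the Hessian | In mean, by two subgradient inequalities |
| Measurement | Robust phase estimation [3], then medians | Ideal state, tail bound, trace distance | Parseval's identity |
| Bad events | The centre and each coordinate | The centre and each coordinate, in every round | One for the whole game |
| Queries per estimate | Logarithmically many | 4 | 2 |

*Table 1. Ingredients of the three analyses.*

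**Origins of the tools.** The cancellation between a cube and its translate is familiar from randomized smoothing [13] and from [4, Lemma 11]. We move a subgradient from the random point back to $x_t$ as in [4, Lemma 12]. Evaluating the cost $1-\cos$ through the overlap of a state with its shift is standard in quantum estimation [14], and Bužek, Derka and Massar [15] do it for an exactly linear phase. Jiang et al. [16] use the one-qubit analogue of our identity (7) to estimate marginals of set functions. Our contribution is to apply this identity to the actual nonlinear phase in Jordan's algorithm, so that a mean bound on the nonlinearity is all that the regret analysis needs.

### 1.3 Problem setting and contributions

The player knows $\mathcal K$, $D$ and $G$. As in [1], the feedback is the unitary $Q_{f_t}:|x\rangle|q\rangle\mapsto|x\rangle|q+f_t(x)\rangle$, and a query is one use of it or its inverse. Rounding of function values is accounted for in (1) below.

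The algorithm of [1] evaluates losses in a neighbourhood of $x_t$. We accordingly take $f_t$ to be convex and $G$-Lipschitz on a convex domain that contains $\mathcal K$ and has all query points in its interior. Remark 2 shows that the domain $\mathcal K$ itself suffices. No differentiability is assumed.

We prove the two quantum results of [1]. For every $T$ and every $\delta\in(0,1)$, two queries per round give, with probability greater than $1-\delta$:

1. regret at most $94\,DG\sqrt T$ for convex losses (Theorem 1, the main theorem);
2. regret at most $(146+82\ln T)\,G^2/\alpha$ for $\alpha$-strongly convex losses (Theorem 2).

Neither bound depends on $n$ or $\delta$. The algorithm is that of [1], with a global phase dropped and one scaling constant changed. Remark 1 shows that such a change is necessary, and that the parameters of [1, Theorem 1] are covered.

Section 2 treats quantum oracles and Section 3 classical ones. Appendix A fixes notation, and Appendix B proves the three lemmas.

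## 2 Online convex optimization with quantum zeroth-order oracles

We first state the algorithm and bound its estimation error. We then choose step sizes for convex and for strongly convex losses.

### 2.1 Algorithm

Fix $\rho\in(0,1)$. Let $N$ be a power of two and let $U=\{-N/2,\dots,N/2-1\}^n$.

> **Algorithm 1** (quantum online subgradient descent, after [1, 2]).
>
> *Input:* $N$, step sizes $\eta_t$, radii $r_t$, grid spacings $h_t$.
>
> Start from any $x_1\in\mathcal K$. For $t=1,\dots,T$:
>
> 1. Play $x_t$ and receive $Q_{f_t}$.
> 2. Draw $z_t$ uniformly from the cube $B_\infty(x_t,r_t)$.
> 3. Prepare $N^{-n/2}\sum_{u\in U}e^{i\theta_t(u)}|u\rangle$, where $\theta_t(u)$ is the computed value of $f_t(z_t+h_tu)/(Gh_t)$.
> 4. Measure in the Fourier basis, obtaining a frequency $k\in\frac{2\pi}{N}U$. Put $\tilde g_t=Gk$.
> 5. Let $x_{t+1}$ be the Euclidean projection of $x_t-\eta_t\tilde g_t$ onto $\mathcal K$.

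Step 3 starts from the uniform superposition, computes the function value, applies the phase, and uncomputes the value. This takes two queries. Step 4 applies the inverse quantum Fourier transform to each coordinate and measures. On a state $\sum_u\psi(u)|u\rangle$ it returns $k$ with probability $|\hat\psi(k)|^2$, where

$$\hat\psi(k)=N^{-n/2}\sum_{u\in U}\psi(u)e^{-ik\cdot u}.$$

The grid and the precision are always chosen so that

$$N\ge\frac n\rho,\qquad 0<h_t\le\frac{\rho\,r_t}{n^3N^2},\qquad \Bigl|\theta_t(u)-\frac{f_t(z_t+h_tu)}{Gh_t}\Bigr|\le\frac\rho n. \tag{1}$$

The first lemma says that a convex function is nearly affine on average.

**Lemma 1.** *Let $B=B_\infty(x,r)$ and $w\in\mathbb R^n$. Let $f$ be convex and $G$-Lipschitz, with $B$ and $B+w$ in the interior of its domain. For $z$ uniform in $B$,*

$$\mathbb E\,\bigl|f(z+w)-f(z)-\nabla f(z)\cdot w\bigr|\le \frac{G\|w\|_1^2}{r}.$$

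The second says that this is enough for the Fourier measurement. We write $\mathbb E_u$ for the average over $U$.

**Lemma 2.** *Let $\theta(u)=c+a\cdot u+\varepsilon(u)$, where $c\in\mathbb R$, $a\in[-1,1]^n$, and $\varepsilon:U\to\mathbb R$ is arbitrary. The frequency $k$ measured from $\psi(u)=N^{-n/2}e^{i\theta(u)}$ satisfies*

$$\mathbb E\|k-a\|^2\le24n\Bigl(\frac1N+\mathbb E_u|\varepsilon(u)|\Bigr).$$

Together they bound the total error of a run. Put $g_t=\nabla f_t(z_t)$ and $\xi_t=\tilde g_t-g_t$.

**Lemma 3.** *Under (1), against any completely adaptive adversary, Algorithm 1 satisfies*

$$\sum_{t=1}^T\|\xi_t\|^2\le64G^2 \tag{2}$$

*with probability greater than $1-T\rho$.*

### 2.2 Analysis for general convex loss functions

Once (2) holds, the rest of the argument is deterministic.

**Theorem 1.** *Let $\lambda>0$. Run Algorithm 1 with $\eta_t=D/(G\sqrt t)$ and $r_t=\lambda/\sqrt{nt}$, subject to (1). It makes two queries per round, and with probability greater than $1-T\rho$ its regret is at most $(90D+4\lambda)G\sqrt T$. In particular, $\lambda=D$ and $\rho=\delta/T$ give regret at most $94\,DG\sqrt T$ with probability greater than $1-\delta$.*

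*Proof.* Assume (2). Then $\|\tilde g_t\|\le 9G$ for every $t\le T$, and $\sum_t\|\xi_t\|\le8G\sqrt T$ by Cauchy–Schwarz.

Take any $y\in\mathcal K$. Write $d_t=\|x_t-y\|\le D$ and $s_t=\sqrt n\,r_t$, so that $\|z_t-x_t\|\le s_t$. The Lipschitz bound and the subgradient inequality at $z_t$ give

$$f_t(x_t)-f_t(y)\le Gs_t+g_t\cdot(z_t-y)\le\tilde g_t\cdot(x_t-y)+\|\xi_t\|d_t+2Gs_t. \tag{3}$$

Projection onto $\mathcal K$ does not increase the distance to $y$, so

$$d_{t+1}^2\le d_t^2-2\eta_t\,\tilde g_t\cdot(x_t-y)+81\eta_t^2G^2.$$

Substituting into (3),

$$f_t(x_t)-f_t(y)\le\frac{d_t^2-d_{t+1}^2}{2\eta_t}+\frac{81}{2}\eta_tG^2+\|\xi_t\|d_t+2Gs_t. \tag{4}$$

Since $1/\eta_t$ increases and $d_t\le D$, summation by parts bounds the sum of the first terms by $D^2/(2\eta_T)$. Using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, we obtain

$$\sum_{t=1}^T\bigl(f_t(x_t)-f_t(y)\bigr)\le\Bigl(\frac D2+81D+8D+4\lambda\Bigr)G\sqrt T.$$

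The event (2) does not involve $y$, so we may take $y$ to be the best point in hindsight. ∎

With the least admissible $N$ and $\rho=\delta/T$, the grid registers hold $n\log_2N=O(n\log(2nT/\delta))$ qubits. They are reused in every round. This matches the count in [1], which likewise leaves out the workspace for evaluating the loss.

**Remark 1 (the parameters of [1]).** Replace $G$ by $\pi G$ in Steps 7 and 12 of [1, Algorithm 1]. Up to a global phase and the labelling of the grid, the result is Algorithm 1 with $h_t=r'_t/N$. The choices in [1, Theorem 1] have the same $\eta_t$, together with $\lambda=1$, phase rounding error $\rho/(8n)$, and

$$N=\frac{2n(n+\rho)}{\rho},\qquad \frac{r'_t}{r_t}=\frac{\rho^2p}{8\pi n^4(n+\rho)},\qquad 0<p\le1.$$

Then $h_tn^3N^2/(\rho r_t)=p/(4\pi)$, so (1) holds, even after $N$ is rounded up to a power of two. Theorem 1 therefore applies, and its failure probability is below the $T(\rho+p)$ allowed there. The additive term $O(G\sqrt T)$ caused by $\lambda=1$ also occurs in [1].

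Some slack in $G$ is necessary. With the original scaling, the losses $Gx$ and $-Gx$ on $[-D/2,D/2]$ produce the same quantum state. Yet along any trajectory, the regrets against these two constant sequences add up to $DGT$.

Working in mean also avoids [1, Lemma 3], which asserts a Hessian bound throughout a random small cube and fails as stated. To see this, interpolate $x^2$ linearly with mesh $r'_t$ and round the corners at a tiny scale. Every interval of radius $r'_t$ then contains a point where the second derivative is as large as we please.

**Remark 2 (queries inside $\mathcal K$).** Suppose the losses are defined only on $\mathcal K$. Work in its affine hull, and choose $\tau_t\in(0,1]$ with $\tau_tD\le s_t$. The open set $(1-\tau_t)x_t+\tau_t\operatorname{int}\mathcal K$ lies in $\mathcal K$, within distance $s_t$ of $x_t$. Draw $z_t$ from a cube whose concentric double lies in this set, and use that cube's radius in (1). All queries are then interior to $\mathcal K$. Lemma 3 does not depend on the centre of the cube, and the regret proofs need only $\|z_t-x_t\|\le s_t$. The bounds are therefore unchanged.

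### 2.3 Analysis for $\alpha$-strongly convex loss functions

The same event (2) yields logarithmic regret.

**Theorem 2.** *Suppose the losses are $\alpha$-strongly convex. Run Algorithm 1, subject to (1), with*

$$\eta_t=\frac2{\alpha t},\qquad r_t=\frac{G^2}{\alpha t\sqrt n\,(2G+\alpha D)}.$$

*It makes two queries per round, and with probability greater than $1-T\rho$ its regret is at most $(146+82\ln T)\,G^2/\alpha$.*

*Proof.* Assume (2) and keep the notation above. Strong convexity lets us subtract

$$\frac\alpha2\|z_t-y\|^2\ge\frac\alpha2d_t^2-\alpha Ds_t$$

from the right sides of (3) and (4). Also $\|\xi_t\|d_t\le\|\xi_t\|^2/\alpha+\alpha d_t^2/4$ and $(2G+\alpha D)s_t=G^2/(\alpha t)$. Hence

$$f_t(x_t)-f_t(y)\le\frac\alpha4\bigl((t-1)d_t^2-t\,d_{t+1}^2\bigr)+\frac{82G^2}{\alpha t}+\frac{\|\xi_t\|^2}{\alpha}.$$

The first terms telescope to a nonpositive number. The others sum to at most $\bigl(82(1+\ln T)+64\bigr)G^2/\alpha$. ∎

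## 3 Online convex optimization with classical zeroth-order oracles

Lemma 1 also recovers the classical $O(n)$-query result of [1].

**Theorem 3.** *Given an exact classical oracle, replace Steps 3 and 4 by*

$$\tilde g_{t,j}=\frac{f_t(z_t+h_te_j)-f_t(z_t)}{h_t}\quad(1\le j\le n),\qquad h_t=\frac{\rho r_t}{n}.$$

*The regret bounds of Theorems 1 and 2 then hold with the same probability, using $n+1$ queries per round.*

*Proof.* Each $|\xi_{t,j}|$ is at most $2G$, and by Lemma 1 its mean is at most $G\rho/n$. Thus $\mathbb E\|\xi_t\|^2\le2\rho G^2$. Markov's inequality gives (2) with probability greater than $1-T\rho$, and both regret proofs apply. ∎

## 4 Conclusion

The mean squared error of a single run of Jordan's estimator is controlled by the mean deviation of its phase from an affine function. For a convex loss at a random centre, that deviation is bounded by a boundary term. These two facts reduce the theorem of [1] to the usual analysis of online gradient descent. We have not optimized the constants or the inverse-polynomial precision in (1). It would be interesting to know how much evaluation error a constant-query algorithm can tolerate.

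## Appendix A. Notations and definitions

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $e_j$ for the $j$th standard basis vector. The cube $B_\infty(x,r)$ is $x+[-r,r]^n$.

A *subgradient* of $f$ at $z$ is a vector $g$ such that $f(y)\ge f(z)+g\cdot(y-z)$ for all $y$ in the domain. A convex function is *$\alpha$-strongly convex* if $\frac\alpha2\|y-z\|^2$ can always be added to the right side.

A convex $G$-Lipschitz function has subgradients at every interior point of its domain, all of norm at most $G$. We let $\nabla f(z)$ be the one of least norm. Any measurable choice would serve.

## Appendix B. Proofs of the lemmas

**Proof of Lemma 1.** Put $\phi(y)=\nabla f(y)\cdot w$, so that $|\phi|\le G\|w\|_1$. The subgradient inequalities at $z$ and at $z+w$ give

$$0\le f(z+w)-f(z)-\nabla f(z)\cdot w\le\phi(z+w)-\phi(z). \tag{5}$$

The mean of the right side is

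$$\frac1{\operatorname{vol}B}\Bigl(\int_{(B+w)\setminus B}\phi-\int_{B\setminus(B+w)}\phi\Bigr), \tag{6}$$

because the integrals over the common part cancel. Each of the two regions in (6) has volume at most $\operatorname{vol}B\cdot\sum_j|w_j|/(2r)$. Hence (6) is at most $G\|w\|_1^2/r$. ∎

**Proof of Lemma 2.** Fix a coordinate $j$. Let $u^+\in U$ be $u$ with its $j$th entry increased by one, cyclically. The Fourier transform of $u\mapsto\psi(u^+)$ is $e^{ik_j}\hat\psi(k)$, so Parseval's identity gives

$$\mathbb E\,e^{ik_j}=\sum_ke^{ik_j}|\hat\psi(k)|^2=\sum_u\psi(u^+)\overline{\psi(u)}=\mathbb E_u\,e^{i(\theta(u^+)-\theta(u))}. \tag{7}$$

Multiply by $e^{-ia_j}$ and take real parts:

$$\mathbb E\bigl[1-\cos(k_j-a_j)\bigr]=\mathbb E_u\bigl[1-\cos\bigl(\theta(u^+)-\theta(u)-a_j\bigr)\bigr].$$

The shift wraps around for a fraction $1/N$ of the points $u$, and there we use $1-\cos\le2$. At every other point the argument of the cosine is $\varepsilon(u^+)-\varepsilon(u)$, and we use $1-\cos s\le|s|$. Since $u\mapsto u^+$ permutes $U$,

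$$\mathbb E\bigl[1-\cos(k_j-a_j)\bigr]\le\frac2N+2\,\mathbb E_u|\varepsilon(u)|.$$

Finally, $|k_j-a_j|\le\pi+1<4\pi/3$. For $|s|\le4\pi/3$, concavity of the sine on $[0,2\pi/3]$ gives

$$1-\cos s=2\sin^2\frac s2\ge\frac{27}{32\pi^2}s^2\ge\frac{s^2}{12}.$$

Thus $\mathbb E(k_j-a_j)^2\le24\bigl(1/N+\mathbb E_u|\varepsilon(u)|\bigr)$. Sum over $j$. ∎

**Proof of Lemma 3.** Condition on the history up to and including the choice of $f_t$. The point $z_t$ is drawn afterwards, so it is still uniform in its cube. For each value of $z_t$, write

$$\theta_t(u)=\frac{f_t(z_t)}{Gh_t}+\frac{g_t}{G}\cdot u+\varepsilon(u).$$

Apply Lemma 1 with $w=h_tu$. Since $\|u\|_1\le nN/2$, condition (1) gives, for every $u\in U$,

$$\mathbb E_{z_t}|\varepsilon(u)|\le\frac{h_tn^2N^2}{4r_t}+\frac\rho n\le\frac{5\rho}{4n}.$$

Now apply Lemma 2 with $a=g_t/G\in[-1,1]^n$, and average over $z_t$:

$$\mathbb E\|\xi_t\|^2\le24nG^2\Bigl(\frac\rho n+\frac{5\rho}{4n}\Bigr)=54\rho G^2.$$

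This holds for every history, so $\mathbb E\sum_{t\le T}\|\xi_t\|^2\le54T\rho G^2$. By Markov's inequality, (2) fails with probability at most $54T\rho/64<T\rho$. ∎
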